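# On the Cost of Constraint Mismatch in the Constrained LMS Algorithm with Delay-Line Input

Claude

*Autonomous unpublished manuscript*

*Abstract*—When an unknown system violates the constraints imposed on the constrained least mean-square algorithm, the mismatch adds to the steady-state mean-square deviation. With independent Gaussian input vectors, the first-order cost in the step-size, per unit of mismatch power, is proportional to $L-K$ for every choice of $K$ constraints on $L$ taps. We ask which constraints minimize this cost when the input passes through a tapped delay line. We assume a finite-order moving-average input with a positive spectrum and finite moments. The first-order cost then vanishes for all systems if and only if the constraints are of linear-phase type, in which case we find the second-order term. For every $K$, we determine the least first-order cost up to factors that depend only on the input spectrum. Averaged over the direction of the mismatch, it has order $(L/K)\log(1+m)$, where $m$ is the distance from $K$ to $\{0,\lfloor L/2\rfloor,\lceil L/2\rceil,L\}$. In the worst direction, it has the order of the distance from $K$ upward to this set.

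## I. Introduction

Linear equality constraints are a standard way to build prior knowledge into an adaptive filter, and the constrained least mean-square (CLMS) algorithm [1] is the simplest way to enforce them. Such knowledge is seldom exact. A filter may be forced to have linear phase, for example, when the system it models only approximately does. The unmatched part of the system then disturbs the adaptation, even without background noise.

The misadjustment of the CLMS algorithm was studied in [1], [2]. Arablouei, Doğançay, and Werner [3] obtained its mean-square deviation (MSD) for independent Gaussian input vectors. For a small step-size $\mu$, their steady-state expression reduces to

$$\mathrm{MSD}=\tfrac{\mu}{2}(L-K)(\eta+e^\top Re)+O(\mu^2),\tag{1}$$

where $\eta$ is the noise variance, $R$ is the input covariance, and $e$ is the difference between the system and the optimal constrained filter. The mismatch thus counts as extra noise, and all sets of $K$ constraints are equally sensitive to it. However, linear-phase identification, one of the applications named in [3], uses a tapped delay line, whose input vectors are dependent.

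Much is known about dependent inputs when the model structure is given. Exact moment recursions are available for short filters [4], [5], and stability is treated in [6]. The small-step covariance solves a Lyapunov equation driven by the long-run covariance of the gradient noise [7], [8]. Closest to our subject, Hildebrand and Gevers [9] give spectral expressions for the variance that undermodeling adds to prediction-error estimates. The splitting of a filter into symmetric and antisymmetric constrained parts is developed in [10]. To our knowledge, it has not been asked which constraints make the mismatch term vanish, or how small it can be made.

In this paper, we answer both questions for moving-average inputs with a positive spectrum. The mismatch term of (1) becomes $\mu\psi(e)/2$ for a quadratic form $\psi$. This step (Theorem 1) is of the known type [7]–[9], and we prove it to obtain the remainder that we need. The new results are as follows.

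- The form $\psi$ vanishes identically for linear-phase constraints and for no others. The mismatch then contributes only $O(\mu^2)$ to the MSD (Theorem 2).
- The least possible average of $\psi$ has order $(L/K)\log(1+m)$ (Theorem 3). For $K\approx L/4$, this is $\log L$, whereas (1) gives $3L/4$.
- The least possible maximum of $\psi$ is a sawtooth function of $K$, up to constant factors. It is zero at $K=\lceil L/2\rceil$ and of order $L$ after one more constraint is added (Theorem 4).

The lower bounds cover all constraint matrices. The logarithm comes from a discrete nonlocal phase-transition energy, an idea familiar from [11].

## II. Algorithm

Let

$$y_n=\mathbf x_n^\top h+v_n,\qquad \mathbf x_n=[x_n,\dots,x_{n-L+1}]^\top,\qquad R=E[\mathbf x_n\mathbf x_n^\top].$$

The filter must satisfy $C^\top w_n=f$, where $C\in\mathbb R^{L\times K}$ has full column rank and $1\le K<L$. Let $V$ be the null space of $C^\top$ and $r=L-K$ its dimension. Let the columns of $U$ be an orthonormal basis of $V$, and put $P=UU^\top$ and $P^\perp=I-P$. Starting from a fixed feasible $w_0$, the CLMS algorithm is

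$$w_n=w_{n-1}+\mu(y_n-w_{n-1}^\top\mathbf x_n)P\mathbf x_n .$$

Let $g$ be the feasible filter with the least mean-square error. As $h$ varies, the *mismatch* $e=h-g$ ranges over the $K$-dimensional space

$$W=\{e: PRe=0\},$$

which is complementary to $V$. Define

$$d_n=U^\top(w_n-g),\quad u_n=U^\top\mathbf x_n,\quad \varepsilon_n=e^\top\mathbf x_n,\quad A_n=u_nu_n^\top,\quad Z=U^\top RU .$$

Then $\|d_n\|=\|w_n-g\|$ and

$$d_n=(I-\mu A_n)d_{n-1}+\mu b_n,\qquad b_n=u_n(\varepsilon_n+v_n).\tag{2}$$

Let $J$ reverse the order of the taps. We call the constraints *linear-phase* if $V$ is one of the spaces $V_\pm=\{w:Jw=\pm w\}$, whatever the value of $f$.

## III. Analysis

We use the following assumptions throughout.

*A1*: The input is $x_n=\sum_{k=0}^q\theta_k\xi_{n-k}$. The $\xi_n$ are independent and identically distributed (i.i.d.), with zero mean, unit variance, and finite moments of all orders. The input spectrum satisfies $0<S_{\min}\le S(\omega)\le S_{\max}$.

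*A2*: The noise is i.i.d. and independent of the input, with zero mean, variance $\eta$, and finite moments of all orders.

Write $\kappa=S_{\max}/S_{\min}$, and note that the eigenvalues of $R$ lie in $[S_{\min},S_{\max}]$. Angle brackets denote the average over $\omega\in[-\pi,\pi]$. For $1\le k<L$, let $T_k$ be the matrix with ones where $|i-j|=k$ and zeros elsewhere, and put

$$M(\omega)=I+\sum_kT_k\cos k\omega=[\cos((i-j)\omega)]_{i,j}.$$

We identify $w\in\mathbb R^L$ with the polynomial $w(z)=\sum_{i=0}^{L-1}w_iz^i$. For $z=\exp(\mathrm i\omega)$,

$$w^\top M(\omega)e=\operatorname{Re}\{w(z)e(1/z)\}.\tag{3}$$

In Subsections A–C, $\mu\to0$ with everything else fixed. Subsections D–F study the resulting first-order coefficient, with constants that do not depend on $L$, $K$, or $C$.

### A. Mean-square stability

Call a sequence *local* if its $n$th term is a fixed function of the $(\xi_i,v_i)$ in a finite window ending at $n$ and has moments of all orders. For later use, we allow $b_n$ in (2) to be any zero-mean local sequence.

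Averages of the $A_n$ converge in mean to the positive-definite matrix $Z$. We can therefore fix $t\ge L+q$ so that $\lambda=\lambda_{\min}(A_1+\dots+A_t)$ has positive expectation. Expanding the product $B=(I-\mu A_t)\cdots(I-\mu A_1)$ gives, for $\mu\le1$,

$$\|B\|\le1-\mu\lambda+\mu^2Y,$$

where $Y\geq 0$ has all moments and does not depend on $\mu$. For each positive integer $p$, it follows that $E\|B\|^{2p}\le\exp(-\gamma\mu)$ for some $\gamma>0$ and all small $\mu$.

Cut a long product into blocks of length $t$. The odd-numbered blocks are independent, and so are the even-numbered ones. By Hölder's inequality, a product of $n$ consecutive factors has $L^p$ norm $O(\exp(-\gamma'\mu n))$ for some $\gamma'>0$.

Hence (2) has a unique stationary solution bounded in $L^p$, and the solution started from $w_0$ approaches it in mean square. For this stationary solution,

$$\|d_n\|_{L^p}=O(1),\qquad\|d_n-d_{n-1}\|_{L^p}=O(\mu).\tag{4}$$

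### B. Steady-state MSD and misadjustment

Let $H_n$ be local, $\phi$ a polynomial, and $j\ge0$ fixed. By (4), replacing $d_{n-j}$ with an earlier iterate that is independent of $H_n$ shows that

$$E[H_n\phi(d_{n-j})]=E[H_n]\,E[\phi(d_0)]+O(\mu).\tag{5}$$

Put $\Delta_n=b_n-A_nd_{n-1}$ and $\Sigma=E[d_nd_n^\top]$. Stationarity gives $E[\Delta_n]=0$ and

$$E[\Delta_nd_{n-1}^\top+d_{n-1}\Delta_n^\top]+\mu E[\Delta_n\Delta_n^\top]=0 .\tag{6}$$

Applying (5) to these relations yields $ZE[d_n]=O(\mu)$ and $Z\Sigma+\Sigma Z=O(\mu)$. Thus $E[d_n]$ and $\Sigma$ are $O(\mu)$, and (5) improves to

$$E[H_n\phi(d_{n-j})]=O(\mu)\quad\text{if $\phi$ is homogeneous of degree one or two.}\tag{7}$$

Choose $t$ so that $d_{n-t-1}$ is independent of $(A_n,b_n)$. Write $d_{n-1}=d_{n-t-1}+\mu\sum_{k=1}^t\Delta_{n-k}$, and telescope $d_{n-1}d_{n-1}^\top$ over the same steps. Then (7) gives

$$\begin{aligned}
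E[b_nd_{n-1}^\top]&=\mu\sum_{k\ge1}E[b_nb_{n-k}^\top]+O(\mu^2),\\
E[(A_n-Z)d_{n-1}d_{n-1}^\top]&=O(\mu^2),\\
E[\Delta_n\Delta_n^\top]&=E[b_nb_n^\top]+O(\mu).
\end{aligned}\tag{8}$$

Substitution into (6) results in

$$Z\Sigma+\Sigma Z=\mu\,\Omega+O(\mu^2),\qquad\Omega=\sum_{k\in\mathbb Z}E[b_0b_k^\top].\tag{9}$$

For the sequence $b_n$ in (2), we have $\Omega=\eta Z+\Gamma$, where $\Gamma$ is the long-run covariance of $u_n\varepsilon_n$. We compute $\Gamma$ as in Bartlett's formula [12].

For $w,w'\in V$, the covariance of $w^\top\mathbf x_0\varepsilon_0$ and $w'^\top\mathbf x_k\varepsilon_k$ consists of two products of second moments and a fourth-cumulant term. Summed over $k$, the cumulant term is a multiple of $(w^\top Re)(w'^\top Re)=0$. By Parseval's identity, the other two terms sum to $\langle S^2(\chi\bar\chi'+\chi\chi')\rangle$, where $\chi=w(z)e(1/z)$ and $\chi'=w'(z)e(1/z)$. Taking real parts and using (3) gives

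$$\Gamma=2\langle S^2\,U^\top Me\,e^\top MU\rangle .$$

With $\tilde U=UZ^{-1/2}$, define the *mismatch penalty*

$$\psi(e)=\operatorname{tr}\{Z^{-1}\Gamma\}=2\langle S^2\|\tilde U^\top Me\|^2\rangle.\tag{10}$$

Multiplying (9) by $Z^{-1}$ and taking the trace gives the MSD. The excess of the running mean-square error over $e^\top Re+\eta$ is $E[(u_n^\top d_{n-1})^2]-2E[b_n^\top d_{n-1}]$. By (8) and (9), this equals $\mu(E\|b_0\|^2-\frac12\operatorname{tr}\Omega)+O(\mu^2)$. We have shown the following.

**Theorem 1.** *Under A1 and A2, as $\mu\to0$, the steady-state MSD and excess mean-square error are*

$$\mathrm{MSD}=\tfrac\mu2\,[\,r\eta+\psi(e)\,]+O(\mu^2),$$

$$\mathrm{EMSE}=\tfrac\mu2\,[\,\eta\operatorname{tr}Z+2E\|u_0\varepsilon_0\|^2-\operatorname{tr}\Gamma\,]+O(\mu^2).$$

The opposite signs of $\Gamma$ in the two expressions matter. A small penalty makes the coefficients accurate, but it does not lower the running error.

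Let the columns of $\tilde E$ be a basis of $W$ with $\tilde E^\top R\tilde E=I$. Define $\bar\psi$ and $\psi^*$ as the average and the maximum of $\psi(\tilde Ea)$ over the unit sphere $\|a\|=1$. Then

$$K\bar\psi=2\langle S^2\|\tilde U^\top M\tilde E\|_F^2\rangle .\tag{11}$$

Formula (1) corresponds to $\bar\psi=\psi^*=r$.

### C. Linear-phase constraints

Symmetric Toeplitz matrices commute with $J$. If $V=V_\pm$, then $W=V_\mp$ and $U^\top M(\omega)e=0$, so $\psi$ vanishes on $W$.

Conversely, suppose that $\psi$ vanishes on $W$. By (3) and (10),

$$w(z)e(1/z)+w(1/z)e(z)=0\qquad(w\in V,\ e\in W).$$

Fix a nonzero $e_0\in W$ and set $\Theta(z)=-e_0(z)/e_0(1/z)$. Every $w\in V$ satisfies $w(z)=\Theta(z)w(1/z)$. Using one nonzero such $w$, we find that every $e\in W$ satisfies $e(z)=-\Theta(z)e(1/z)$.

The map $p(z)\mapsto\Theta(z)p(1/z)$ is therefore the identity on $V$ and its negative on $W$. In particular, it preserves the polynomials of degree less than $L$. Applying it to $1$ and to $z^{L-1}$ shows that $\Theta$ is a multiple of $z^{L-1}$. Since $\Theta(z)\Theta(1/z)=1$, the map is $\pm J$, and $V=V_\pm$.

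To find the next term, let $V=V_\pm$. Denote the $i$th column of $U^\top$ by $U_i$, for $0\le i<L$, and define

$$G_n=-\sum_{i,j}U_ie_j\sum_{t=0}^{\min(i,j)-1}x_{n-t}x_{n-t-|i-j|}.$$

Telescoping the inner sum gives

$$G_n-G_{n-1}=\sum_{i,j}U_ie_j\,(x_{n-i}x_{n-j}-x_nx_{n-|i-j|}).$$

The coefficient of $x_nx_{n-k}$ in the subtracted part is $U^\top T_ke$, or $U^\top e$ when $k=0$. All of these are zero. Thus, for every input sequence,

$$u_n\varepsilon_n=G_n-G_{n-1}.\tag{12}$$

Take $v_n=0$ for the moment. Put $\beta=Z^{-1}E[A_nG_{n-1}]$ and $\tilde d_n=d_n/\mu-G_n+\beta$. By (12), $\tilde d_n$ solves (2) with the zero-mean local forcing $b_n=-A_n(G_{n-1}-\beta)$. Hence (7) gives

$$E\|\tilde d_n\|^2=O(\mu),\qquad E[(G_n-\beta)^\top\tilde d_n]=O(\mu).$$

In general, the responses of (2) to the noise and to the mismatch are uncorrelated by A2, so their mean squares add. This proves the following.

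**Theorem 2.** *Under A1 and A2, $\psi$ vanishes on all of $W$ if and only if the constraints are linear-phase. In that case, as $\mu\to0$,*

$$\mathrm{MSD}=\mathrm{MSD}\big|_{e=0}+\mu^2E\|G_0-\beta\|^2+O(\mu^3).$$

By (12), the second-order coefficient is at least $\frac14E\|u_0\varepsilon_0\|^2$. For Gaussian input, this bound equals $\frac14(e^\top Re)\operatorname{tr}Z$, so the order $\mu^2$ is exact whenever $e\ne0$.

### D. A frequency basis

We now prepare the bounds for general $K$. Direct multiplication gives

$$\sum_kT_k^2=(L-2)I+H\preceq2LI,\tag{13}$$

where $H_{ij}$ is one for even $i-j$ and zero otherwise. For symmetric $Y$, define

$$\mathcal E(Y)=\tfrac12\sum_k\|YT_k-T_kY\|_F^2 .$$

Then $\sqrt{\mathcal E}$ is a seminorm, and $\mathcal E(Y)\le4L\|Y\|_F^2$ by (13). Moreover, $\mathcal E(P)=\sum_k\|PT_kP^\perp\|_F^2$, which equals $K\bar\psi$ for white input.

Index the taps by $t=-(L-1)/2,\dots,(L-1)/2$. Put $\ell=\lfloor L/2\rfloor$ and $\omega_j=(2j-1)\pi/L$, and define

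$$c_j(t)=\sqrt{2/L}\cos\omega_jt,\qquad s_j(t)=\sqrt{2/L}\sin\omega_jt,\qquad1\le j\le\ell .$$

For odd $L$, add $c_{\ell+1}(t)=L^{-1/2}\cos\pi t$. These vectors form an orthonormal basis in which the $c_j$ span $V_+$ and the $s_j$ span $V_-$.

The projector onto the $j$th frequency block is $\Pi_j=2M(\omega_j)/L$, except that $\Pi_{\ell+1}=M(\pi)/L$. For any matrix $Y$, write $Y^{\rm d}=\sum_j\Pi_jY\Pi_j$ and $Y^{\rm o}=Y-Y^{\rm d}$.

Let $D$ be a linear map from matrices to matrices or vectors, and set

$$|D|^2=2\langle\|D(M)\|_F^2\rangle=2\|D(I)\|_F^2+\sum_k\|D(T_k)\|_F^2 .$$

The function $D(M(\omega))$ contains only frequencies $|k|<L$. On the grid of the $L$ odd multiples of $\pi/L$, at most two of these alias to each other. Its mean square on the grid is therefore at most $|D|^2$, which gives

$$\sum_j\|D(\Pi_j)\|_F^2\le\frac2L|D|^2.\tag{14}$$

We also need the entries of $T_k$ in this basis. Symmetry gives $c_j^\top T_ks_l=0$. For the others, start from the geometric sum

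$$\sum_{t,t'}\exp(-\mathrm i\alpha t)\,(T_k)_{tt'}\exp(\mathrm i\alpha't')=2\cos\frac{k(\alpha+\alpha')}2\;\frac{\sin((L-k)(\alpha'-\alpha)/2)}{\sin((\alpha'-\alpha)/2)} .$$

Let $j<l$ and $\sigma_\pm=1/\sin((\omega_l\pm\omega_j)/2)$, so that $0<\sigma_+\le\sigma_-$. Taking $\alpha=\pm\omega_j$ and $\alpha'=\omega_l$ gives

$$c_j^\top T_kc_l=\frac{(-1)^{l-j+1}}L\big[(\sigma_--\sigma_+)\sin k\omega_l-(\sigma_-+\sigma_+)\sin k\omega_j\big],$$

with an extra factor $1/\sqrt2$ if $l=\ell+1$. The entry $s_j^\top T_ks_l$ is obtained by changing the sign of $\sigma_+$.

The sequences $(\sin k\omega_j)_k$, $j\le\ell$, are orthogonal with squared norm $L/2$. The squares of either type of entry therefore sum over $k$ to $(\sigma_-^2+\sigma_+^2)/L$, or to $\sigma_-^2/L$ if $l=\ell+1$. Since $2(l-j)/L\le1/\sigma_-\le\pi(l-j)/L$, we obtain

$$|c_j^\top T_kc_l|\le\frac1{l-j},\qquad\sum_k(c_j^\top T_kc_l)^2\ge\frac L{\pi^2(l-j)^2}.\tag{15}$$

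The same two bounds hold for $s_j,s_l$.

### E. Least average penalty

Call $0$, $\lfloor L/2\rfloor$, $\lceil L/2\rceil$, and $L$ the *special* integers. Let $m$ be the distance from $K$ to the nearest of them. It is also the distance from $r$ to the nearest of them.

*1) A counting inequality.* Let $B\subset\{1,\dots,\ell\}$ and $b=\min(|B|,\ell-|B|)$. We claim that

$$\sum_{j\in B,\ l\notin B}\frac1{(j-l)^2}\ge\frac12\log(1+b).\tag{16}$$

Fix $1\le t\le b$ and slide a window of $2t$ consecutive indices along $\{1,\dots,\ell\}$. If some window contains exactly $t$ elements of $B$, it contains $t^2$ pairs split by $B$. Otherwise, the same side is in the minority in every window. That side has at least $t$ elements, and each is at distance less than $2t$ from at least $t$ elements of the other side.

In both cases, at least $t^2$ split pairs have distance less than $2t$. Summation by parts bounds the left side of (16) below by

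$$\sum_{t=1}^bt^2\Big[\frac1{(2t-1)^2}-\frac1{(2t+1)^2}\Big]\ge\sum_{t=1}^b\frac1{2t},$$

which proves the claim.

*2) A lower bound for every projector.* Put $\epsilon=\mathcal E(P)/L$. In this step, all implied constants are absolute. Applying (14) to $D(T)=PT-TP$ gives $\|P^{\rm o}\|_F^2\le2\epsilon$. Hence

$$\mathcal E(P^{\rm d})\le\big(\sqrt{L\epsilon}+\sqrt{8L\epsilon}\big)^2\le15L\epsilon .\tag{17}$$

The eigenvalues $\lambda$ of $P^{\rm d}$ lie in $[0,1]$ and satisfy $\sum\lambda(1-\lambda)=\|P^{\rm o}\|_F^2$. Let $f_j=\operatorname{tr}\{\Pi_jP\}$, and let $n_j$ be an integer nearest to $f_j$. Since $\min(\lambda,1-\lambda)\le2\lambda(1-\lambda)$,

$$\sum_j|f_j-n_j|\le4\epsilon,\qquad\sum_jf_j=r.\tag{18}$$

Write $a_j=c_j^\top Pc_j$. Because $T_k$ preserves $V_+$ and $V_-$,

$$c_j^\top(P^{\rm d}T_k-T_kP^{\rm d})c_l=(a_j-a_l)\,c_j^\top T_kc_l,$$

and the analogous identity holds for the $s_j$. Combining these with (15) and (17) yields

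$$\sum_{j<l\le\ell}\frac{(f_j-f_l)^2}{(l-j)^2}=O(\epsilon),\qquad(a_\ell-a_{\ell+1})^2=O(\epsilon),\tag{19}$$

where the second relation applies to odd $L$. By (18), $\sum_j(f_j-n_j)^2\le2\epsilon$. As $\sum_{d\ge1}d^{-2}$ is finite, the first relation also holds with $n_j$ in place of $f_j$.

Let $\nu\in\{0,1,2\}$ be a most frequent value among $n_1,\dots,n_\ell$, and let $B=\{j\le\ell:n_j\ne\nu\}$. Then $\ell-|B|\ge|B|/2$, so (16) gives

$$\log(1+|B|/2)=O(\epsilon).\tag{20}$$

Set $n_{\ell+1}=0$ when $L$ is even. By (18),

$$|r-\nu\ell-n_{\ell+1}|\le2|B|+4\epsilon.\tag{21}$$

The integer $\nu\ell+n_{\ell+1}$ is special, except possibly when

$$L\text{ is odd and }(\nu,n_{\ell+1})\in\{(0,1),(2,0)\}.\tag{22}$$

Even then, it is within one of a special integer. Thus $1+m\le4(1+|B|/2)(1+\epsilon)$, and (20) gives

$$\log(1+m)\le\log4+O(\epsilon).$$

To remove the additive constant, suppose that $\epsilon$ is below a small absolute threshold. Then $B$ is empty by (20). In case (22), relation (18) would give $|a_\ell-a_{\ell+1}|\ge1-8\epsilon$, contradicting (19). So (21) forces $m=0$. Therefore $m\ge1$ implies that $\epsilon$ is bounded away from zero, and for an absolute $\gamma_0>0$,

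$$\mathcal E(P)\ge\gamma_0L\log(1+m).\tag{23}$$

*3) Colored input.* Let $X=\tilde U\tilde U^\top R$ be the projector onto $V$ along $W$, so that $I-X=\tilde E\tilde E^\top R$. Put $N=X-P$, which satisfies $N=XP^\perp=PNP^\perp$. Consider

$$D(T)=X^\top T-TX=X^\top T(I-X)-(I-X)^\top TX .$$

Both $\|R\tilde U\|^2$ and $\|R\tilde E\|^2$ are at most $S_{\max}$. Hence (11) gives $|D|^2\le4\kappa^2K\bar\psi$.

The block $\Pi_lD(\Pi_j)\Pi_j$ equals $\Pi_lX^\top\Pi_j$ for $l\ne j$, and $\Pi_j(X^\top-X)\Pi_j$ for $l=j$. Using (14), we get

$$2\|N\|_F^2=\|X^\top-X\|_F^2\le4\sum_j\|D(\Pi_j)\|_F^2\le\frac8L|D|^2 .$$

Now $PT_k-T_kP=D(T_k)-N^\top T_k+T_kN$. By (13), $\sqrt{2\mathcal E(P)}\le(1+4\sqrt2)|D|$, and so

$$\mathcal E(P)\le90\kappa^2K\bar\psi.\tag{24}$$

*4) Constraints that attain the bound.* Start from one of the spaces $\{0\}$, $V_-$, $V_+$, $\mathbb R^L$ whose dimension is nearest to $r$. Obtain $V$ by adding or removing the $m$ lowest-frequency basis vectors of one symmetry type. By (15), for every $k$,

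$$\|PT_kP^\perp\|_F^2\le\sum_{j\le m<l}\frac1{(l-j)^2}\le\sum_{i=1}^m\frac2i\le3\log(1+m).$$

Let $\rho_k$ be the input autocorrelations, which vanish for $k>q$. Since $N=UZ^{-1}U^\top RP^\perp$,

$$\|N\|_F\le S_{\min}^{-1}\sum_{k=1}^q|\rho_k|\,\sqrt{3\log(1+m)} .$$

Finally, substitute $\tilde U=P\tilde U$ and $\tilde E=(P^\perp-N)\tilde E$ into (11). Together with (13), this gives

$$K\bar\psi\le\kappa^2\big[2\mathcal E(P)+(4L+2)\|N\|_F^2\big].$$

These estimates, along with (23) and (24), establish the following.

**Theorem 3.** *Under A1, there are $\gamma_1,\gamma_2>0$, depending only on $S$, such that for all $1\le K<L$,*

$$\gamma_1\frac LK\log(1+m)\le\min_C\bar\psi\le\gamma_2\frac LK\log(1+m),$$

*where the minimum is over all $L\times K$ constraint matrices of full column rank.*

### F. Least worst-case penalty

Let $K^+$ be the smallest special integer that is at least $K$. Then $r_-=L-K^+$ is the largest special integer that is at most $r$, and $r-r_-=K^+-K$.

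For the upper bound, choose $V_0\in\{\{0\},V_-,V_+\}$ of dimension $r_-$. Enlarge it to $V$ with $r-r_-$ orthonormal vectors. Use single taps if $V_0=\{0\}$, and otherwise mirrored pairs of taps of the opposite symmetry. The space $V_0$ contributes nothing to (10), and each added vector satisfies $|w(z)|^2\le2$ on the unit circle. As $\langle S|e(z)|^2\rangle=e^\top Re$, relations (3) and (10) give

$$\psi^*\le4\kappa(K^+-K).\tag{25}$$

For the lower bound, take any constraints and put $\tau=\sqrt{(\psi^*+1)/L}$. Implied constants now depend only on $S$. From (10), every $e\in W$ satisfies

$$2\|Pe\|^2+\sum_k\|PT_ke\|^2\le\kappa^2L\tau^2\|e\|^2.\tag{26}$$

Applying (14) to $D(T)=PTe$ then gives

$$e^\top P^{\rm d}e=\sum_j\|P\Pi_je\|^2\le2\kappa^2\tau^2\|e\|^2.\tag{27}$$

Assume first that $\tau\le\tau_0$, where $\tau_0$ is a sufficiently small constant depending on $S$.

A unit vector $\varphi$ in block $j$ is a sinusoid with entries of size at most $\sqrt{2/L}$. The vectors $R\varphi$ and $S(\omega_j)\varphi$ agree outside their first and last $q$ entries. Hence $\|(R-S(\omega_j)I)\Pi_j\|=O(L^{-1/2})=O(\tau)$. The vector

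$$e_\varphi=S(\omega_j)R^{-1}P^\perp\varphi$$

belongs to $W$, has norm at most $\kappa$, and satisfies

$$\Pi_je_\varphi=\Pi_jP^\perp\varphi+O(\tau),\qquad e_\varphi=\varphi+O(\tau+\|P\varphi\|).\tag{28}$$

Suppose that $\varphi$ is an eigenvector of $\Pi_jP\Pi_j$ with eigenvalue $\lambda$. Then $\Pi_jP^\perp\varphi=(1-\lambda)\varphi$ and $\|P\varphi\|=\sqrt\lambda$. So (27) and (28) imply $(1-\lambda)\sqrt\lambda=O(\tau)$.

Each eigenvalue is therefore either *low*, with $\lambda=O(\tau^2)$, or *high*, with $1-\lambda=O(\tau)$. Let $n_j$ now count the high eigenvalues of block $j$, and put $n=\sum_jn_j$. By (27) and the minimax principle, at least $K$ eigenvalues are low. Since $\operatorname{tr}P^{\rm d}=r$,

$$n\le r\le n+O(L\tau^2).\tag{29}$$

We show that $n$ is special. Call a unit vector low or high if it lies in the corresponding spectral subspace of one block. For low $\varphi$ and high $\varphi'$, we have $\|\varphi-e_\varphi\|=O(\tau)$ and $\|\varphi'-P\varphi'\|=O(\sqrt\tau)$. Making these two replacements and using (13) and (26) gives

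$$\sum_k(\varphi'^\top T_k\varphi)^2=O(L\tau).\tag{30}$$

Suppose that $n_j>n_l$ for adjacent $j,l\le\ell$. Then block $j$ is entirely high or block $l$ is entirely low. By (15), $\sum_k\|\Pi_jT_k\varphi\|^2\ge L/\pi^2$ for every unit $\varphi$ in block $l$, and likewise with $j$ and $l$ interchanged. We can therefore choose a high $\varphi'$ and a low $\varphi$ for which the sum in (30) is at least $L/(2\pi^2)$. This is impossible for small $\tau_0$.

Hence $n_1,\dots,n_\ell$ share a value $\nu$. In case (22), one of $c_\ell,c_{\ell+1}$ is high and the other is low, and (15) again contradicts (30). Thus $n$ is special. By (29), $n\le r_-$ and

$$r-r_-=O(\psi^*+1).$$

The last estimate also holds when $\tau>\tau_0$, because then $L<(\psi^*+1)/\tau_0^2$. Finally, if $r>r_-$, then $m\ge1$, and Theorem 3 gives $\psi^*\ge\bar\psi\ge\gamma_1\log2$. This absorbs the added one. Together with (25), we obtain the following.

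**Theorem 4.** *Under A1, there is $\gamma_3>0$, depending only on $S$, such that for all $1\le K<L$,*

$$\gamma_3(K^+-K)\le\min_C\psi^*\le4\kappa(K^+-K).$$

For $K>\lceil L/2\rceil$, we have $K^+-K=L-K$. In that range, no choice of constraints improves on the mismatch term of (1) in every direction by more than a constant factor.

## IV. Examples

The examples are analytical and use white input of unit variance, for which $K\bar\psi=\mathcal E(P)$.

*Fixed taps.* Suppose that the constraints fix $K$ individual taps. Every pair consisting of a free tap and a fixed tap contributes one to $\mathcal E(P)$. Hence $\bar\psi=r$, in agreement with (1).

*Random constraints.* For a uniformly random orthonormal pair $(w,e)$ and a traceless symmetric matrix $T$, the mean of $(w^\top Te)^2$ is $\operatorname{tr}\{T^2\}/((L-1)(L+2))$. Also, $\sum_k\operatorname{tr}\{T_k^2\}=L(L-1)$. A uniformly random $V$ therefore has $E[\bar\psi]=rL/(L+2)$.

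*Arbitrary constraints.* Since $M(\omega)$ has rank at most two,

$$2r+\sum_k\|PT_kP\|_F^2=2\langle\|PMP\|_F^2\rangle\ge\langle(\operatorname{tr}\{PM\})^2\rangle\ge r^2 .$$

By (13), $\sum_k\|T_kP\|_F^2\le(L-2)r+L$. Subtracting gives $\bar\psi\le r+L/K$. For long filters with white input, (1) thus describes both a typical choice of constraints and nearly the largest possible average penalty.

For the dimensions $L=7$ and $K=3$ used in [3], fixed taps give $\bar\psi=4$ and random constraints give $28/9$ on average. The three symmetry constraints give zero.

*Two symmetric taps.* Let $L=2$, $V=V_+$, $e=a[1,-1]^\top/\sqrt2$, and $\eta=0$, with Gaussian input. Then $G_n=ax_n^2/2$ and $\beta=a$, so

$$\mathrm{MSD}=\tfrac34a^2\mu^2+O(\mu^3),\qquad\mathrm{EMSE}=a^2\mu+O(\mu^2).$$

With independent input vectors, both quantities would be $a^2\mu/2+O(\mu^2)$. The MSD drops by a full order in $\mu$, while the excess running error doubles.

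## V. Conclusion

For a delay line driven by a moving-average input with a positive spectrum, the first-order cost of constraint mismatch depends strongly on which constraints are imposed. Linear-phase constraints are the only ones that remove it from the MSD for every system. For any number of constraints, we determined the least average and least worst-case costs up to factors that depend only on the spectrum, and constructed constraints that attain these orders. The results concern the deviation from the optimal constrained filter as the step-size tends to zero at a fixed filter length. The exact constants in Theorems 3 and 4 remain open.
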